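# Exact Imputation Cannot Make Expectile Dynamic Programming Converge

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study expectile dynamic programming, the iteration underlying expectile distributional reinforcement learning. The method stores $K$ expectiles per state and uses an imputation strategy to turn them into a distribution before each Bellman update. We prove that no exact imputation strategy guarantees convergence. For every sufficiently large odd $K$, every discount factor in $[K^{-c},1)$, where $c>0$ is an absolute constant, and every strategy that reproduces the stored expectiles, there is a finite Markov reward process with two distinct fixed points on which the iterates started from zero cycle forever. The strategy need not be continuous, monotone or computable. We also show that, with bounded rewards, every exact strategy eventually stays within $O(1/K)$ of the true return distribution in stop-loss distance.

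## 1 Introduction

Distributional reinforcement learning estimates the law of the return, and a practical algorithm stores finitely many statistics of that law. Rowland et al. (2019) described such algorithms in three steps: impute a distribution with the stored statistics, apply the Bellman operator, and extract the statistics of the result. For quantiles and for categorical representations, a suitable imputation makes this iteration a contraction.

Rowland et al. (2019) used the framework to introduce an algorithm based on expectiles. Expectiles include the mean, are learned with a differentiable loss, and need no prespecified support. They do not come with a preferred imputation, because many laws share the same expectiles. To our knowledge, it has remained open whether some choice among these laws makes the iteration converge, even for tabular policy evaluation with a known model.

A counterexample to one strategy cannot settle this question, since another strategy might avoid it. We treat all exact strategies at once. Our contributions are as follows.

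(a) We prove that, for all sufficiently large odd $K$, every exact imputation strategy fails on some finite Markov reward process. The update has two fixed points, so it is not a contraction in any metric, and its iterates from zero do not converge. The admissible discount factors extend toward zero as $K$ grows.

(b) We identify the mechanism. Exactness at seven levels forces a strategy to magnify small differences between distributions along a suitable chain of states, despite discounting.

(c) We show that the failure concerns convergence rather than accuracy. With bounded rewards, the limiting error of every exact strategy is $O(1/K)$.

**Table 1.** Convergence of tabular distributional policy evaluation.

| Paper | Representation | Keeps the mean | No fixed support | Convergence guarantee |
|---|---|---|---|---|
| Rowland et al. (2018) | Categorical | ✓ (if the grid covers the returns) | ✗ | ✓ |
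| Dabney et al. (2018) | Quantiles | ✗ | ✓ | ✓ |
| Rowland et al. (2019) | Expectiles | ✓ | ✓ | ? |
| This paper | Expectiles, large odd $K$ | ✓ | ✓ | Impossible with exact imputation |

Section 2 reviews earlier work. Section 3 formulates the problem and introduces our tools. Section 4 gives the amplification results, and Section 5 applies them to reinforcement learning. Section 6 concludes. All proofs are in the appendix.

## 2 A Review of Distributional and Expectile Methods

Bellemare et al. (2017) proved that the distributional Bellman operator contracts in Wasserstein distance. Contraction survives the categorical projection (Rowland et al., 2018) and the quantile projection (Dabney et al., 2018), each in an appropriate metric. For quantile temporal-difference learning, Rowland et al. (2024) proved almost sure convergence and Cheng et al. (2026) obtained finite-sample bounds.

Expectiles are due to Newey and Powell (1987). The closest work to ours is Rowland et al. (2019), who defined imputation strategies and showed empirically that treating expectiles as samples collapses the learned distribution. Bellemare et al. (2023, Chapter 8) develop the resulting dynamic programming method. Jullien et al. (2023) learn quantiles alongside expectiles and analyze the limit of infinitely many statistics. Another line of work applies a single expectile recursively to scalar values (Kostrikov et al., 2022; Luo and Delage, 2026). Those methods involve no imputation and estimate a different quantity.

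We use three classical tools: the stop-loss description of expectiles (see Bellini et al., 2014), the representation of a law by its potential function (Chacon and Walsh, 1976), and perturbation of moments inside a moment cone (Karlin and Studden, 1966). The facts we need about them are derived below.

## 3 Methodology

### 3.1 Background and problem formulation

Let $K$ be odd, $\tau_j=(2j-1)/(2K)$ and $u_j=2\tau_j-1$. For a law $\nu$ with finite mean, the expectile $e_j(\nu)$ is the unique solution of
$$\tau_j\,\mathbb E(X-e)_+=(1-\tau_j)\,\mathbb E(e-X)_+,\qquad X\sim\nu .$$
We call $e(\nu)=(e_1(\nu),\dots,e_K(\nu))$ a *sketch*. Its coordinates are nondecreasing, and the middle one is the mean. A law or sketch is *centered* if its mean is zero.

An *imputation strategy* is any map $\iota$ from sketches to laws with finite mean. It is *exact at $j$* if $e_j(\iota(g))=g_j$ for every sketch $g$, and *exact* if this holds for all $j$.

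A finite Markov reward process (MRP) has finitely many states, each with a finitely supported law for the reward and next state $(R,s')$. Given $\gamma\in(0,1)$, *expectile dynamic programming* is the iteration
$$g^{(m+1)}(s)=e\big(\mathrm{law}(R+\gamma X_{s'}\mid s)\big),\qquad X_{s'}\sim\iota(g^{(m)}(s')), \tag{1}$$
where the imputed variables are independent of the transition.

For $\tau_j>1/2$, put $\lambda_j=(1-\tau_j)/(2\tau_j-1)$. Then
$$\lambda_j-\lambda_{j+1}=\frac1{Ku_ju_{j+1}}\ge\frac1K,\qquad (\lambda_{K-2},\lambda_{K-1},\lambda_K)=\Big(\frac5{2(K-5)},\frac3{2(K-3)},\frac1{2(K-1)}\Big).$$
Let $k$ be the first such index with $\lambda_k\le1/100$. Our negative results need only the following weakening of exactness.

**Assumption 1.** The strategy $\iota$ is exact at the seven indices $(K+1)/2,\ k-1,\ k,\ k+1,\ K-2,\ K-1,\ K$.

Except in Theorem 2, $K$ exceeds a sufficiently large absolute constant $K_0$. All $o(1)$ terms refer to $K\to\infty$ and are uniform in the other quantities.

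### 3.2 Links and boxes

All measures below are finite and nonnegative, with finite first moment. The *stop-loss function* of $\nu$ is $C_\nu(y)=\int(v-y)_+\,\nu(dv)$. It is convex and nonincreasing, with right derivative $-\nu((y,\infty))$.

For a centered law, let $U_\nu(y)=\mathbb E|X-y|=2C_\nu(y)+y$. The expectile equation becomes $e_j=u_jU_\nu(e_j)$. Hence, for $\tau_j>1/2$,
$$e_j(\nu)-y\quad\text{has the same sign as}\quad C_\nu(y)-\lambda_jy. \tag{2}$$
We write $C_g=C_{\iota(g)}$. For a centered sketch $g$ and the six upper indices in Assumption 1, relation (2) also holds with $g_j$ and $C_g$.

**Definition 1.** A *link* is a triple $(P,r,E)$, where $0<P<1$, $r\in\mathbb R$, and $E$ is a measure of mass $1-P$ and first moment $-Pr$. It maps a centered sketch $g$ to the centered sketch
$$e\big(E+P\,\mathrm{law}(r+\gamma X)\big),\qquad X\sim\iota(g).$$
An unordered pair of centered sketches *leads to* another if a finite composition of links maps the first onto the second.

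A link is the update (1) at a state that continues with probability $P$ and reward $r$, and otherwise terminates with a reward drawn from $E/(1-P)$.

**Definition 2.** Let $x,\delta,S>0$. A pair has an *$(x,\delta,S)$-box* if it can be labeled $g^0,g^1$ so that, for some $t\in[0,S]$,
$$C_{g^1}(t+x)\ge C_{g^0}(t)+\delta,\qquad C_{g^1}(t)\le S/K .$$

Thus a rectangle of width $x$ and height $\delta$ fits between the two imputed curves, and the *size* $S$ bounds its position. The property persists if $x$ or $\delta$ decreases, or if $S$ increases.

To *place the box at $\theta$ with weight $P$* is to form the measures
$$\xi^i_\theta=P\,\mathrm{law}\big(\theta+\gamma(X^i-t)\big),\qquad X^i\sim\iota(g^i),\quad i=0,1.$$
Both have mass $P$ and first moment $P(\theta-\gamma t)$, and
$$C_{\xi^i_\theta}(\theta)\le PS/K,\qquad C_{\xi^1_\theta}(\theta+\gamma x)\ge C_{\xi^0_\theta}(\theta)+\gamma P\delta. \tag{3}$$
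Any $E$ for which $E+\xi^0_\theta$ is a centered law defines a link with $r=\theta-\gamma t$.

## 4 Amplification Guarantees

In this section, Assumption 1 holds. By (2), an upper expectile records where a stop-loss curve meets a ray of slope $\lambda_j$. We use rays of slope about $1/100$ to widen boxes, and rays of slope about $1/K$ to heighten them.

**Lemma 1 (Widening).** *Let $\eta=K^{-1/10}$. A pair with an $(x,x,S)$-box, where $x\le S$, leads to a pair with an $(x',\eta^2x'/2,K^5S)$-box, where $x'=\gamma x/(2000\eta)$.*

Call a pair an *$(x,p)$-source at scale $z$* if it has an $(x,\delta,S)$-box and there is a weight $P\le1/100$ with $P\delta\ge px$ and $PS\le z/100$. Put $\varepsilon=K^{-1/4}$.

**Lemma 2 (Heightening).** *Let $\varepsilon\le p\le\sigma\le1/20$ and $x,y\le z/(4K)$. Given an $(x,\varepsilon)$-source and a $(y,p)$-source at scale $z$, one of them leads to a pair with a $(y',\sigma y',3z)$-box, where*
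$$y'=\frac{\gamma}{24}\min\{y,\;xp/\sigma\}.$$

Both proofs examine the imputed curve beside one expectile. Either moving that expectile produces the desired box at once, or convexity forces a large change as a neighboring expectile moves through an interval. In the second case, one small step of that movement produces the box.

**Lemma 3 (Doubling).** *Let $\gamma\ge K^{-c}$ with $c=10^{-5}$. A pair with an $(x,x,S)$-box, where $x\le S/K^2$, leads to a pair with a $(2x,2x,S)$-box, through links with $|r|\le3K^5S$.*

Repeated doubling produces a difference large enough to recreate the initial pair exactly.

**Lemma 4 (Closing the chain).** *Let $K^{-c}\le\gamma<1$. There are centered sketches $g^0,g^1$ with $g^0_K\ne g^1_K$, and links $\Lambda_j=(P_j,r_j,E_j)$ for $1\le j\le n$, with $n\ge2$, such that $\Lambda_n\circ\dots\circ\Lambda_1$ fixes both sketches. Moreover, for each $i\in\{0,1\}$ and each $|v|\le\max_j|r_j|/(1-\gamma)$, some law of the form $E+P_n\delta_v$ has sketch $g^i$.*

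## 5 Applications to Reinforcement Learning

### 5.1 Non-convergence

**Theorem 1.** *There is an absolute constant $K_0$ with the following property. Let $K\ge K_0$ be odd, let $K^{-c}\le\gamma<1$ with $c=10^{-5}$, and let $\iota$ satisfy Assumption 1. In particular, $\iota$ may be any exact strategy. Then there is a finite MRP on which*

*(i) the update (1) has at least two fixed points, and*

*(ii) the iterates started from $g^{(0)}\equiv0$ do not converge: at one state, the $K$th expectile is a nonconstant periodic function of $m\ge1$.*

The expected gradient of the expectile loss vanishes exactly at the expectile of the target. Both fixed points are therefore also equilibria of the expected temporal-difference update that uses $\iota$.

**Corollary 1.** *The conclusions of Theorem 1 also hold when the algorithm stores and exactly imputes only a subset of the $K$ expectiles that contains the seven in Assumption 1. In particular, for every $\gamma\in(0,1)$ there are seven levels for which no exact strategy converges on all finite MRPs.*

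### 5.2 Accuracy of the iterates

**Theorem 2.** *Let $K\ge9$ be odd, let $\iota$ be exact, and suppose $|R|\le1$. Put $H=1/(1-\gamma)$ and let $\nu_s$ be the true return law at $s$. The iterates from zero satisfy*
$$\max_s\big\|C_{g^{(m)}(s)}-C_{\nu_s}\big\|_\infty\le\gamma^mH+40H^2/K .$$

Adding levels therefore shrinks the region in which the iterates can move. By Theorem 1, it cannot guarantee that they settle.

## 6 Conclusion

We have shown that the convergence theory of quantile and categorical dynamic programming has no counterpart for expectiles with exact imputation. A general guarantee would have to give up exactness, restrict the levels or the processes, or use information beyond the current sketch.

The result has limits. Our $K_0$ is extremely large, so the theorem does not decide the question for the grid sizes used in experiments. It does not cover strategies that violate Assumption 1. We also do not claim that the constructed cycle is attracting, or that it persists under sampling noise.

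# Appendix

## A Supporting Definitions and Lemmas

**Lemma S1 (Gaps).**

*(a) A centered law satisfies $e_{j+1}-e_j\ge C_\nu(0)/K$.*

*(b) Given $1>p_0>\dots>p_K>0$, there is a centered law with distinct expectiles such that $\nu(\{e_j\})=p_{j-1}-p_j$ and $\nu((e_j,\infty))=p_j$ for $1\le j\le K$. These properties persist under positive rescaling.*

*Proof.* (a) Write $U=U_\nu$. The expectile equation gives
$$e_{j+1}-e_j=\tfrac2K\,U(e_j)+u_{j+1}\big(U(e_{j+1})-U(e_j)\big). \tag{4}$$
The function $U$ is 1-Lipschitz, and $U\ge\mathbb EX_+=\mathbb EX_-=C_\nu(0)$. This proves (a).

(b) Put $a_j=1-2p_j$. Choose $h_1>0$, and define
$$h_{j+1}=h_j\frac{1-a_ju_j}{1-a_ju_{j+1}},\qquad e_j=u_jh_j .$$
Then $e_{j+1}-e_j=2h_j/[K(1-a_ju_{j+1})]>0$ and $h_{j+1}-h_j=a_j(e_{j+1}-e_j)$. Interpolate the points $(e_j,h_j)$ linearly, extend with slopes $a_0$ and $a_K$, and let $U$ be the maximum of this function and $|y|$.

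Since $h_j>|e_j|$, taking the maximum changes nothing on a neighborhood of $[e_1,e_K]$. The function $U$ is convex and equals $|y|$ for large $|y|$. Hence $U=U_\nu$ for the centered law $\nu=U''/2$. This law has the required masses, and $e_j=u_jU(e_j)$. ∎

Given knots $y_1<\dots<y_n$, let $\varphi_1,\dots,\varphi_n$ be the piecewise linear *hat functions* with $\varphi_j(y_i)=\mathbf 1\{i=j\}$, extended as constants outside $[y_1,y_n]$. Let $\varphi_0(v)=(y_1-v)_+$ and $\varphi_{n+1}(v)=(v-y_n)_+$ be the two *ramps*.

**Lemma S2 (Completion).** *Suppose $m_j=\int\varphi_j\,d\nu-\int\varphi_j\,d\xi\ge0$ for $0\le j\le n+1$, with $m_1,m_n>0$. Let $E$ have mass $m_j$ at $y_j$ for $1<j<n$, mass $m_1$ at $y_1-m_0/m_1$, and mass $m_n$ at $y_n+m_{n+1}/m_n$. Then $E+\xi$ and $\nu$ have the same mass, the same first moment, and the same stop-loss values at the knots.*

*Proof.* We have $\int\varphi_j\,dE=m_j$ for all $j$. The functions $1$, $v$ and $(v-y_i)_+$ lie in the span of the $\varphi_j$. ∎

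In particular, a knot that is an expectile of $\nu$ is the same expectile of $E+\xi$.

In the next two lemmas, $\xi^i_\theta$ is the placement of an $(x,\delta,S)$-box with weight $P$.

**Lemma S3 (Pushing).** *Suppose $E+\xi^0_\theta$ is a centered law with $j$th expectile $\theta$, where $\tau_j>1/2$, and $E((\theta,\infty))\le p$. If $0<d\le\gamma x$ and $(\lambda_j+p)d\le\gamma P\delta$, then $e_j(E+\xi^1_\theta)\ge\theta+d$.*

*Proof.* By (3), $C_{E+\xi^1_\theta}(\theta+d)\ge\lambda_j\theta-pd+\gamma P\delta\ge\lambda_j(\theta+d)$. Apply (2). ∎

**Lemma S4 (Sliding).** *Let $j\in\{k,K\}$ and $I=[\theta_-,\theta_+]$. Suppose that for each $\theta\in I$ there is a measure $E_\theta$ such that $E_\theta+\xi^0_\theta$ is a centered law, and*
$$E_\theta((\theta,\infty))\le\lambda_j,\qquad E_\theta(\{\theta\})\ge4\lambda_j+2P .$$
*Suppose the sketch $g(\theta)$ of this law has $j$th coordinate $\theta$, and its other coordinates do not depend on $\theta$. Assume*
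$$2\lambda_jx\le P\delta,\qquad x\le|I|,\qquad PS/K+2x\le\theta_-/K,$$
*and, if $j<K$, that $\theta_++x\le g_{j+1}$. Finally, suppose*
$$C_{g(\theta_+)}(t_0+X)\ge C_{g(\theta_-)}(t_0)+\Delta$$
*for some $X,\Delta>0$, and put $\omega=\gamma x/(6|I|)$.*

*Then one link maps the given pair to a pair $\{h,h'\}$ with*
$$C_{h'}(t'+\omega X)\ge C_h(t')+\omega\Delta\quad\text{for some }t'\in[t_0,t_0+X].$$
*The sketch $h'$ equals $e(E_\theta+\xi^i_\theta)$ for some $\theta\in I$ and $i\in\{0,1\}$.*

*Proof.* Put $d=\gamma x$. Fix $\theta\le\theta'\le\theta+d/2$ in $I$, and let $f=e(E_\theta+\xi^1_\theta)$. Lemma S3 gives $f_j\ge\theta+d$. For $i=0,1$,
$$C_{E_\theta+\xi^i_\theta}(\theta-d)\le\lambda_j\theta+PS/K+d\le\lambda_{j-1}(\theta-d).$$
Thus $f_{j-1}$ and $g_{j-1}$ are at most $\theta-d$. Among all coordinates of $f$ and $g(\theta)$, only $g_j(\theta)$ lies in $(\theta-d,\theta+d)$.

Move mass $m$ from the atom of $E_\theta$ at $\theta$, in equal parts, to $\theta\pm d$. This preserves the mass and first moment, and adds $\frac m2(d-|y-\theta|)_+$ to the stop-loss function. It therefore changes neither $f$ nor any coordinate of $g(\theta)$ except the $j$th.

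Before the move,
$$0\le\lambda_j\theta'-C_{E_\theta+\xi^0_\theta}(\theta')\le(2\lambda_j+P)d/2 .$$
The move adds at least $md/4$ at $\theta'$, linearly in $m$. Hence some $m\in[0,4\lambda_j+2P]$ makes the $j$th expectile exactly $\theta'$. Consequently, both $\{g(\theta),f\}$ and $\{f,g(\theta')\}$ are images of the given pair under a link.

Subdividing $I$ gives sketches $h^0=g(\theta_-),h^1,\dots,h^n=g(\theta_+)$, with $n=2\lceil2|I|/d\rceil\le1/\omega$, in which each consecutive pair is such an image. The $n$ increments of the sequence $C_{h^i}(t_0+iX/n)$ sum to at least $\Delta$. One of them is at least $\Delta/n$, and the conclusion follows because stop-loss functions are nonincreasing. ∎

## B Proofs of Theorems and Lemmas

### B.1 Proof of Lemma 1

**Step 1. A family of sketches.** Put $Z=K^4S$. In Lemma S1(b), take
$$p_{k-2}=\tfrac12,\qquad p_{k-1}=\tfrac14,\qquad p_k=\eta .$$
Space $p_0,\dots,p_{k-2}$ equally from $3/4$ to $1/2$, and $p_{k+1},\dots,p_K$ equally from $\eta^2/10$ to $\eta^2/20$. Scale the resulting law $\nu$ so that $e_k=Z$.

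Write $b=e_{k+1}$ and $\ell=b-Z$. We have $\lambda_kZ=\lambda_{k+1}b+\eta\ell$, and $\lambda_k,\lambda_{k+1}=1/100+o(1)$. Hence
$$\ell=\frac{(\lambda_k-\lambda_{k+1})Z}{\lambda_{k+1}+\eta}\in[Z/K,\,110Z/K].$$
Define $I=[\theta_-,Z]$ by $\lambda_k\theta_-=\lambda_{k+1}b+\eta^2\ell/4$. Then $\eta\ell\le|I|\le101\eta\ell$. By Lemma S1(a), $e_k-e_{k-1}\ge Z/(200K)$, so $|I|=o(e_k-e_{k-1})$.

For $\theta\in I$, move the vertex $(Z,\lambda_kZ)$ of $C_\nu$ to $(\theta,\lambda_k\theta)$. The absolute slope to its left becomes $1/4+o(1)$, and that to its right lies in $[\eta^2/5,\eta]$. The function remains convex, so it is the stop-loss function of a centered law $\nu_\theta$. Its sketch $g(\theta)$ differs from $e(\nu)$ only in having $k$th coordinate $\theta$.

Under $\nu_\theta$, every expectile carries mass at least $K^{-2}$, and $\theta$ carries mass $1/4+o(1)$. No mass lies strictly between consecutive expectiles. All gaps are at least $w=Z/(200K)$.

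**Step 2. Placing the box.** Use the coordinates of $g(\theta)$ as knots, and place the box at a knot $y\in\{\theta,b\}$ with weight $P<\nu_\theta(\{y\})$. Then
$$\int|v-y|\,d\xi^0_y\le2C_{g^0}(t)+t\le2S .$$
The hat at $y$ has $\xi^0_y$-integral at most $P$. Every other hat has integral at most $2S/w<K^{-2}$. Each ramp has integral at most $2S$, while its $\nu_\theta$-integral is $\lambda_K|e_1|$ or $\lambda_Ke_K$, which is at least $w/(2K)>2S$.

Lemma S2 therefore gives $E$ with
$$e(E+\xi^0_y)=g(\theta),\qquad E(\{y\})\ge\nu_\theta(\{y\})-P,\qquad E((y,\infty))\le\nu_\theta((y,\infty)).$$

**Step 3. Two cases.** Put $G=C_{g(Z)}$, so that $G(b)=\lambda_{k+1}b$. Let $X_0=\gamma x/(300\eta)\le\ell/2$.

*Case 1: $G(b-X_0)\le G(b)+\eta^2X_0$.* Use Step 2 with $\theta=Z$, $y=b$ and $P=\eta/2$, and let $f=e(E+\xi^1_b)$. Lemma S3 with $d=\gamma\eta x$ gives $f_{k+1}\ge b+d$. By (2),
$$C_f(b)\ge C_f(b+d)\ge G(b)+d/150\ge G(b-X_0)+\eta^2X_0 .$$
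This is a rectangle of width $X_0$ and height $\eta^2X_0$.

*Case 2: $G(b-X_0)>G(b)+\eta^2X_0$.* Convexity gives $G(b-\ell/2)\ge G(b)+\eta^2\ell/2$. On the other hand,
$$C_{g(\theta_-)}(Z)\le\lambda_k\theta_-=G(b)+\eta^2\ell/4 .$$
Use Step 2 with $y=\theta$ and $P=1/20$. Then $E_\theta(\{\theta\})\ge1/5-o(1)\ge4\lambda_k+2P$ and $E_\theta((\theta,\infty))\le\eta\le\lambda_k$. The remaining numerical conditions of Lemma S4 follow from $2\lambda_k\le P$ and $x\le S=Z/K^4$.

Apply that lemma with $t_0=Z$, $X=\ell/2$ and $\Delta=\eta^2\ell/4$. It gives a rectangle of width at least $\gamma x/(1212\eta)$, whose height is $\eta^2/2$ times its width.

**Step 4. The size.** In both cases the rectangle starts in $[Z,b]$. Its upper sketch comes from a law whose stop-loss value at $Z$ is at most $\lambda_kZ+S+\eta\ell\le\lambda_{k-1}Z$. By (2) and exactness at $k-1$, the imputed curve is at most $\lambda_{k-1}Z\le Z$ on $[Z,\infty)$. The size $KZ=K^5S$ is therefore admissible. ∎

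### B.2 Proof of Lemma 2

Put $\ell=z/K$, $w=\ell/4$ and
$$I=[\theta_-,\theta_+]=\big[z+\ell/(4\sigma),\;z+\ell/p\big].$$
Let $\zeta^i$ be the placement of the $(y,p)$-source at $z$, with its given weight. It has mass at most $1/100$, first moment at least $-z/100$, and $C_{\zeta^i}(z)\le\ell/100$.

Let $\xi^i_\theta$ be the placement of the $(x,\varepsilon)$-source with weight $P$ equal to $2K^{-3/4}$ times its given weight. Its box parameters then satisfy
$$P\le K^{-3/4},\qquad PS\le K^{-3/4}z,\qquad P\delta\ge2x/K .$$
For $z\le\theta\le z+2\ell/p$, this gives
$$C_{\xi^i_\theta}(z)\le PS/K+P(\theta-z)\le3K^{-1/2}\ell. \tag{5}$$

**Step 1. A law with room for both sources.** Define
$$\rho=\frac4w\int_{\theta_--w}^{\theta_++w}\xi^0_\theta\,d\theta .$$
The interval of integration lies in $[z,z+2\ell/p]$, and $4/w$ times its length is at most $16/p\le16K^{1/4}$. Hence $\rho$ has mass $o(1)$, first moment $o(z)$, and $C_\rho(z)=o(\ell)$.

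Add to $2\zeta^0+\rho$ an atom of mass $1/4$ to the right of $z$, located so that the total stop-loss value at $z$ is $\lambda_{K-1}z=(3/2+o(1))\ell$. The resulting measure has mass less than one and positive first moment. One more atom, at a negative point, completes it to a centered law $\nu$.

We have $e_{K-1}(\nu)=z$ and $C_\nu(0)\ge z/4$. By Lemma S1(a), all gaps are at least $w$.

Take $e_1(\nu),\dots,e_{K-1}(\nu)$ as knots. Each hat or ramp $\varphi$ is nonnegative and concave on its support, an interval of length at least $2w$. If $v$ lies in the support, so does one of $[v-w,v]$ and $[v,v+w]$. Thus $\int_{-w}^w\varphi(v+a)\,da\ge w\varphi(v)/2$ for every $v$, and
$$\int\varphi\,d\rho\ge2\int\varphi\,d\xi^0_\theta\qquad(\theta\in I). \tag{6}$$

**Step 2. A family of sketches.** Fix $\theta\in I$, and let $\xi$ be either $\zeta^0$ or $\xi^0_\theta$. By (6) and the definition of $\nu$, every hat and ramp satisfies $\int\varphi\,d\xi\le\frac12\int\varphi\,d\nu$. The two extreme hats have positive $\nu$-integral, because a nondegenerate law has mass on both sides of each expectile. Lemma S2 therefore applies.

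The last atom of the resulting measure lies in $[z,\infty)$ and has mass at least $1/4$. Its stop-loss value at $z$ is
$$Q=\lambda_{K-1}z-C_\xi(z)\in[1.48\ell,\,1.51\ell].$$
Set
$$F=\lambda_K\theta-C_\xi(\theta)\in[0.48\ell,\,0.51\ell],\qquad q=\frac{Q-F}{\theta-z}.$$
Then $0.9p\le q\le4.4\sigma<1/4$, and $q\le1.1p$ when $\theta=\theta_+$.

Replace the last atom by mass $\lambda_K$ at $\theta+F/\lambda_K$, mass $q-\lambda_K$ at $\theta$, and the remaining mass at $z$. This preserves its mass and first moment, and hence the stop-loss function on $(-\infty,z]$. The new measure $E$ satisfies $C_{E+\xi}(\theta)=\lambda_K\theta$. For either choice of $\xi$, therefore,
$$e(E+\xi)=g(\theta):=\big(e_1(\nu),\dots,e_{K-1}(\nu),\theta\big),$$
with $E((z,\infty))=q$, $E(\{\theta\})=q-\lambda_K$ and $E((\theta,\infty))=\lambda_K$.

**Step 3. Two cases.** Put $G=C_{g(\theta_+)}$, so that $G(z)=\lambda_{K-1}z\ge3\ell/2$. Let $d=\gamma y/2$.

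*Case 1: $G(z+d/2)\le G(z)-\sigma d/2$.* Use Step 2 with $\xi=\zeta^0$ and $\theta=\theta_+$, and let $f=e(E+\zeta^1)$. Since $(\lambda_{K-1}+1.1p)d\le\gamma py$, Lemma S3 gives $f_{K-1}\ge z+d$. Hence
$$C_f(z+d)\ge G(z)\ge G(z+d/2)+\sigma d/2 .$$
This is a rectangle of width $\gamma y/4$ and height $\sigma\gamma y/4$.

*Case 2: $G(z+d/2)>G(z)-\sigma d/2$.* Convexity gives $G(z+v)\ge G(z)-\sigma v$ for all $v\ge d/2$. Therefore
$$G\big(z+\ell/(2\sigma)\big)\ge\ell,\qquad C_{g(\theta_-)}(\theta_-)=\lambda_K\theta_-\le3\ell/4 .$$
Use Step 2 with $\xi=\xi^0_\theta$. The conditions of Lemma S4 hold with $j=K$: we have $q-\lambda_K\ge4\lambda_K+2P$ because $q\ge0.9K^{-1/4}$, and also $2\lambda_Kx\le P\delta$, $x\le\ell\le|I|$ and $PS/K+2x\le\ell$.

Apply that lemma with $t_0=\theta_-$, $X=\ell/(4\sigma)$ and $\Delta=\ell/4$. Since $|I|\le\ell/p$, it gives a rectangle of width at least $\gamma xp/(24\sigma)$, whose height is $\sigma$ times its width.

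**Step 4. The size.** In both cases the rectangle starts in $[z,3z]$. By (3) and (5), its upper sketch comes from a law whose stop-loss value at $z$ is at most $\lambda_{K-1}z+\ell/100\le\lambda_{K-2}z$. Exactness at $K-2$ bounds the imputed curve by $\lambda_{K-2}z\le3z/K$ on $[z,\infty)$. ∎

### B.3 Proof of Lemma 3

**Step 1. From a source to a square box.** Consider an $(x_0,\varepsilon)$-source at scale $z$, with $x_0\le z/(4K)$. Set
$$N=135,\qquad L=(6000\varepsilon)^{-1/N}\in[1,K^{1/540}],\qquad p_i=\varepsilon L^i .$$
Apply Lemma 2 for $i=0,\dots,N-1$, with $p=p_i$ and $\sigma=300p_{i+1}\le1/20$. The original pair is always the first source, and it is also the second source when $i=0$. The output of stage $i$, with weight $1/300$, is a $(y_{i+1},p_{i+1})$-source at scale $z$. It serves as the second source of the next stage.

The widths satisfy $y_0=x_0$ and $y_{i+1}=(\gamma/24)\min\{y_i,x_0/(300L)\}$. The last stage has $\sigma=1/20$. The original pair therefore leads to an $(\alpha x_0,\alpha x_0,3z)$-box, where
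$$\alpha=(\gamma/24)^{135}K^{-1/540}/6000 .$$

**Step 2. Widening.** Apply Lemma 1 to the given box. The new width satisfies $x'\le SK^{-3/2}$. Since $\eta^2/200\ge\varepsilon$, the new pair is an $(x',\varepsilon)$-source at scale $K^5S$, with weight $1/100$. Step 1 gives an $(\alpha x',\alpha x',3K^5S)$-box.

**Step 3. Restoring the size.** Suppose a pair has an $(x_0,x_0,S')$-box with $S'\ge S$ and $x_0\le SK^{-3/2}$. With weight $\varepsilon$, it is an $(x_0,\varepsilon)$-source at scale $z=100\varepsilon S'$, and $x_0\le z/(4K)$. Step 1 multiplies the side by $\alpha$ and gives size $300\varepsilon S'$, which we enlarge to $\max\{S,K^{-1/5}S'\}$.

After 26 such applications the size is $S$. The side is
$$\alpha^{27}x'=c_1\gamma^{3646}K^{1/20}x\ge c_1K^{1/100}x\ge2x,$$
where $c_1>0$ is an absolute constant.

Every link used has $r=\theta-\gamma t$ with $\theta,t\in[0,3K^5S]$. This gives the bound on $|r|$. ∎

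### B.4 Proof of Lemma 4

**Step 1. The initial pair.** Let $g^0$ and $C_*$ be the sketch and stop-loss function of the uniform law on $[-1,1]$. Choose $\varrho<1$ so that all coordinates of $g^0$ lie in $(-\varrho,\varrho)$.

Tilt the uniform density linearly on $[\varrho,1]$ and on $[-1,-\varrho]$, preserving the mass of each piece and changing their first moments by $a$ and $b$, respectively. Call the result $\nu_{a,b}$. There is $\kappa_0>0$ such that its density is at least $1/4$ whenever $|a|,|b|\le\kappa_0$. Its first moment is $a+b$, and its stop-loss function is $C_*+a$ on $[-\varrho,\varrho]$.

Let $g^1=e(\nu_{\beta,-\beta})$ for a small $\beta>0$. The equation $e_j=u_jU(e_j)$ shows that $g^1_j\ne g^0_j$ whenever $u_j\ne0$, and that $g^1\to g^0$ as $\beta\to0$. Choose $\beta$ so that the $2(K-1)$ non-middle coordinates of $g^0$ and $g^1$ are distinct points of $(-\varrho,\varrho)$, and
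$$\beta\Big(1+\frac{3K^7}{\gamma(1-\gamma)}\Big)\le\kappa_0. \tag{7}$$

The *moments* of a measure will mean its mass, its first moment, and its stop-loss values at these points. The corresponding $2K$ functions are bounded and linearly independent on $[-1,1]$, so their Gram matrix is invertible. Adding a small linear combination of them to a density that is at least $1/4$ keeps it nonnegative. Hence there is $P_*>0$ such that

> (∗) every vector within sup-distance $P_*$ of the moments of some $\nu_{a,b}$, with $|a|,|b|\le\kappa_0$, is the moment vector of a measure.

**Step 2. Amplification.** By (2), $g^1_K>g^0_K$. Taking $t=g^0_K$ shows that $\{g^0,g^1\}$ has a square box of side $\lambda_K(g^1_K-g^0_K)$ and any size $S\ge1$. By repeated use of Lemma 3, this pair leads to a pair $\{h^0,h^1\}$ with a box of size $S$ at whose position $t$
$$D:=C_{h^1}(t)-C_{h^0}(t)\ge S/K^2 .$$
Place this box at $0$ with weight $P=\beta/(\gamma D)\le\beta K^2/(\gamma S)$. Choose $S$ large enough that this upper bound is less than $\min\{P_*,1\}$.

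**Step 3. Returning to the initial pair.** Put $\kappa=C_{\xi^0_0}(0)\le\beta K$ and $\mu=\gamma Pt\le\beta K^2$. Then $C_{\xi^i_0}(0)=\kappa+i\beta$, and $C_{\xi^i_0}$ differs from this value by at most $P$ on $[-1,1]$.

We seek $E$ with mass $1-P$, first moment $\mu$, and
$$C_E(g^i_j)=C_*(g^i_j)+i\beta-C_{\xi^i_0}(g^i_j)\qquad(i=0,1;\ u_j\ne0).$$
These values are within $P$ of the moments of $\nu_{-\kappa,\mu+\kappa}$, so $E$ exists by (7) and (∗). The law $E+\xi^i_0$ is centered and has sketch $g^i$.

Appending this link gives a chain that permutes $\{g^0,g^1\}$. Traversing the chain twice fixes both sketches. The last link has $P_n=P$, and all links have $|r_j|\le3K^5S$.

**Step 4. Point masses.** If $|v|\le3K^5S/(1-\gamma)$, then $P|v|+\beta\le\kappa_0$ by (7). For $E+P\delta_v$ to have the moments of $\nu_{i\beta,-i\beta}$, the required moments of $E$ are within $P$ of those of $\nu_{a,b}$, where $a=i\beta-Pv_+$ and $b=Pv_--i\beta$. Property (∗) supplies such an $E$. ∎

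### B.5 Proof of Theorem 1

Take the links of Lemma 4, and write $g^{i,j}=\Lambda_j\circ\dots\circ\Lambda_1(g^i)$.

We may assume that each $E_j$ has finite support. Indeed, partition the line at the coordinates of $g^{0,j}$ and $g^{1,j}$, and move the mass of each interval to its barycenter. This preserves the mass, the first moment and the relevant stop-loss values, so the link acts on the pair as before. The same reduction applies to the measures in the last assertion of Lemma 4.

By (2) and Assumption 1, a constant sketch is imputed as the corresponding point mass. Iteration (1) is therefore exact along deterministic paths.

**Step 1. Two fixed points.** Take states $1,\dots,n$, identify $0$ with $n$, and add an absorbing state with zero reward. With probability $P_j$, state $j$ moves to $j-1$ with reward $r_j$. Otherwise it exits to the absorbing state with a reward drawn from $E_j/(1-P_j)$. For each $i$, assigning $g^{i,j}$ to state $j$ and zero to the absorbing state gives a fixed point.

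**Step 2. Delayed exits.** We modify the exits so that state $j$ uses any prescribed finitely supported measures $E_j^{(1)},\dots,E_j^{(n)}$, of mass $1-P_j$, in the first $n$ iterations from zero, and uses $E_j^{(n+1)}:=E_j$ afterward.

On exit, draw independent variables $W_m\sim E_j^{(m)}/(1-P_j)$ for $1\le m\le n+1$. For each of the finitely many outcomes, follow a separate deterministic path to the absorbing state, with successive rewards
$$W_1,\quad\frac{W_2-W_1}{\gamma},\quad\dots,\quad\frac{W_{n+1}-W_n}{\gamma^n}.$$
The discounted sum of the first $m$ rewards is $W_{\min\{m,n+1\}}$, as required. The modified MRP is finite and time-homogeneous. Both fixed points persist, with each path state assigned its exact return. This proves (i).

**Step 3. Entering a cycle.** For iterations $1\le m\le n$, choose the exit measures as follows.

- At states $1\le j<m$, use $E_j$.
- At states $m\le j<n$, the successor holds a point mass, by induction on $m$. Put all exit mass at the location of the continuing branch, so that the state again holds a point mass.
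- At state $n$, the successor $n-1$ also holds a point mass, and the continuing branch is $P_n\delta_v$ with $|v|\le\max_j|r_j|/(1-\gamma)$. Use Lemma 4 to make the sketch $g^1$ if $m=1$, and $g^0$ otherwise.

For every $m\ge1$ and $1\le j\le n$, state $j$ uses $E_j$ at iteration $m+j$. By induction, $g^{(m)}(n)\in\{g^0,g^1\}$ and
$$g^{(m+n)}(n)=\Lambda_n\circ\dots\circ\Lambda_1\big(g^{(m)}(n)\big)=g^{(m)}(n).$$
State $n$ thus holds $g^1$ when $m\equiv1\pmod n$, and $g^0$ otherwise. Since $g^0_K\ne g^1_K$, this proves (ii). ∎

### B.6 Proof of Corollary 1

Extend the given strategy to full sketches by ignoring the unstored coordinates. The extension satisfies Assumption 1, and the stored coordinates of (1) follow the original algorithm. The fixed points and the cycle in Theorem 1 are distinguished by coordinate $K$, which is stored. For the last assertion, choose an odd $K\ge K_0$ with $K^{-c}\le\gamma$. ∎

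### B.7 Proof of Theorem 2

**Step 1. All iterates lie in $[-H,H]^K$.** The function $\psi_j(v)=\tau_jv_+-(1-\tau_j)v_-$ is increasing and positively homogeneous. A law has $e_j\le H$ exactly when $\mathbb E\psi_j(X-H)\le0$. If this holds at every state, then $R+\gamma X_{s'}-H\le\gamma(X_{s'}-H)$ shows that it holds after the update. The lower bound is symmetric.

**Step 2. Two laws with a common sketch in $[-H,H]^K$ have stop-loss functions within $40H/K$.** Center both laws, so that $|e_j|\le2H$. By reflection, it suffices to consider $y\ge0$.

If $y\ge e_K$, both functions lie in $[0,\lambda_Ke_K]\subset[0,2H/K]$.

If $y\in[e_j,e_{j+1}]$ and $u_j\ge1/2$, both lie in $[\lambda_{j+1}y,\lambda_jy]$ by (2). This interval has length at most $8H/K$.

If $y\in[e_j,e_{j+1}]$ and $0\le u_j<1/2$, then $u_{j+1}\le3/4$ and $U(e_j)\le e_K/u_K+e_K\le5H$. Equation (4) gives $e_{j+1}-e_j\le40H/K$. The two functions agree at $e_{j+1}$, and their difference is 1-Lipschitz.

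**Step 3. Error propagation.** The Bellman update of stop-loss functions $C_{s'}$ is
$$y\mapsto\gamma\,\mathbb E\,C_{s'}\big((y-R)/\gamma\big).$$
This is a $\gamma$-contraction in the supremum distance and fixes the true return laws. Let $D_m$ denote the error in the theorem. Step 2 gives $D_{m+1}\le\gamma D_m+40H/K$, and $D_0\le H$. Summing the recursion completes the proof. ∎
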